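# When the Han–Lo Proximal Decomposition Algorithm Converges: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Lo proposed a proximal decomposition algorithm for variational inequality problems with linear constraints. We give a short, direct proof of its global convergence when the mapping is continuous and monotone, a solution exists, and the positive semidefinite matrices $G_k$ chosen in the algorithm have a bounded subsequence. One inequality, read off from the last rejected trial point of the line search, replaces the case analysis on the stepsizes and the arguments by contradiction. The original statement puts no restriction on the size of $G_k$, although its proof needs one, and we show by an example that the unrestricted statement is false. For continuous monotone problems with a solution and arbitrary positive semidefinite $G_k$, our proof also gives a necessary and sufficient condition for convergence to a solution.

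**Key words:** Decomposition algorithms, Fejér monotonicity, Global convergence, Line search, Monotone mappings, Variational inequality problems

## 1. Introduction

Let $f:R^n\to R^n$ be continuous and monotone. The variational inequality problem VI$(f,S)$ asks for a point $x^*\in S$ with

$$f(x^*)^\top(z-x^*)\geqslant 0,\quad \forall z\in S.$$

Here $S$ is one of the polyhedra

$$S_1=\{x\in R^n\mid Bx=b,\ x\geqslant0\},\qquad S_2=\{x\in R^n\mid Bx\geqslant b,\ x\geqslant0\}, \tag{1}$$

where $B\in R^{m\times n}$ and $b\in R^m$.

Decomposition methods treat the constraints in (1) through multipliers. The alternating direction method [3] still has a variational inequality as its subproblem. The method of Wang, Yang and He [12] needs a linear variational inequality and a nonlinear system, and that of Han [5] needs only an approximate solution of a nonlinear system. Han and Lo [6] went one step further. Their iteration obtains a direction $d^k$ from a linear system with matrix $G_k+\mu_kI$, backtracks to a point $\bar x^k=x^k-t_kd^k$, and projects onto a separating hyperplane. Their main result [6, Theorem 4.3] is stated for continuous monotone $f$ and a nonempty solution set, and asserts that the primal–dual iterates converge to a solution.

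For methods of this type, which go back to work such as [7, 10], the projection step shows that $t_kd^k\to0$. The difficulty is to remove the factor $t_k$, which need not stay away from zero when $f$ is only continuous. Han and Lo treat the cases $\limsup t_k>0$ and $t_k\to0$ separately. In the second they argue by contradiction, extract convergent subsequences, and pass to the limit in the failed line search test. A further argument by contradiction shows that the line search is finite.

We know of no other proof for this algorithm, but the same difficulty arises for related ones. Recent analyses [8, Theorem 4.1] and [4, Theorem 1] again use contradiction and subsequences of points and directions. Closest to our argument is that of Johnstone and Eckstein [9, Theorem 1] for projective splitting. They apply the Cauchy–Schwarz inequality to the line search test and use uniform continuity. An $\epsilon$–$\delta$ argument then bounds the stepsize from below at those iterations where the residual is large.

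This paper uses the same two tools, but never estimates the stepsize. We observe that at every iteration

$$\kappa\|d^k\|\leqslant\|x^k-\bar x^k\|+\Big\|f\Big(x^k+\frac{\bar x^k-x^k}{\beta}\Big)-f(x^k)\Big\|,$$

where $\kappa>0$ and $\beta\in(0,1)$ are constants. The right-hand side involves only $x^k$ and the accepted displacement $\bar x^k-x^k$. Once the iterates are bounded and this displacement tends to zero, so does $d^k$. The computation that gives the inequality also shows that the line search is finite. The whole proof consists of two short lemmas and the chain of implications

$$u^{k+1}-u^k\to0\quad\Longrightarrow\quad u^k-\bar u^k\to0\quad\Longrightarrow\quad d^k\to0,$$

where $u^k$ and $\bar u^k$ are the primal–dual iterate and trial point.

Examining the last rejected step is the classical device for Armijo's rule [1]. For Lipschitz mappings it yields a lower bound on the stepsize, as in [4, Lemma 7]. The separation and Fejér arguments are also known [6, 10, 11]. Our contribution is to put the line search estimate in the form above and to shorten the proof around it. All the estimates are proved below.

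One correction to the statement in [6] is unavoidable. The algorithm allows arbitrary positive semidefinite $G_k$, but the passage to the limit in equation (14) of [6] requires $G_kd^k\to0$ along a subsequence. We show that with $G_k=kI$ the iterates can fail to converge. Under the hypotheses of [6], we prove that they converge to a solution if and only if $\liminf\|G_kd^k\|=0$, and that this holds whenever $\{G_k\}$ has a bounded subsequence. Thus our theorem covers every run of the algorithm for which the original assertion is true.

Section 2 fixes notation. Section 3 recalls the algorithm and proves the line search inequality, and Section 4 proves the convergence theorem. Section 5 gives the example, and Section 6 contains some final remarks.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A square matrix $G$, symmetric or not, is called positive semidefinite if $v^\top Gv\geqslant0$ for all $v$. The projection onto a nonempty closed convex set $K$ is denoted by $P_K$. We need only its basic properties; see [2, Section 3.3].

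**LEMMA 2.1.** *The mapping $P_K$ is continuous, and $\bar v=P_K[v]$ if and only if $\bar v\in K$ and*

$$(v-\bar v)^\top(\bar v-z)\geqslant0,\quad\forall z\in K. \tag{2}$$

**DEFINITION 2.2.** A mapping $f:R^n\to R^n$ is monotone if $(f(x)-f(x'))^\top(x-x')\geqslant0$ for all $x,x'\in R^n$.

From now on $f$ is continuous and monotone.

## 3. The Decomposition Algorithm

Let $Y=R^m\times R^n_+$ if $S=S_1$, and $Y=R^m_+\times R^n_+$ if $S=S_2$. Put $\Omega=R^n\times Y$ and

$$A=\begin{pmatrix}B\\ I\end{pmatrix},\quad a=\begin{pmatrix}b\\0\end{pmatrix},\quad u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)-A^\top y\\ Ax-a\end{pmatrix}.$$

As in [6], we work with the primal–dual form VI$(F,\Omega)$ of the problem: find $u^*\in\Omega$ with

$$F(u^*)^\top(u-u^*)\geqslant0,\quad\forall u\in\Omega. \tag{3}$$

Its solution set is denoted by $\Omega^*$. Since $x$ is unconstrained, Lemma 2.1 shows that $u\in\Omega^*$ if and only if

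$$f(x)-A^\top y=0,\qquad y=P_Y[y-(Ax-a)]. \tag{4}$$

These are the Karush–Kuhn–Tucker conditions of VI$(f,S)$. The mapping $F$ is monotone, because the terms containing $A$ cancel in $(F(u)-F(u'))^\top(u-u')$.

The following is Algorithm 3.1 of [6]. The point called $\tilde x^k$ there is $x^k-d^k$ here.

**ALGORITHM 3.1** (Han and Lo).

**Step 0.** Fix $u^0\in\Omega$, $\epsilon\geqslant0$, $\sigma,\beta,\lambda\in(0,1)$ and $\bar\mu\geqslant\|A\|^2/(\lambda(1-\sigma))$. Let $k=0$.

**Step 1.** Put $p^k=f(x^k)-A^\top y^k$. Select a positive semidefinite $G_k$ and $\mu_k\in[\|A\|^2/(\lambda(1-\sigma)),\bar\mu]$, and compute $d^k$ with

$$p^k=(G_k+\mu_kI)d^k+r^k,\qquad\|r^k\|\leqslant\sigma\|d^k\|. \tag{5}$$

**Step 2.** Let $t_k$ be the first of the numbers $t=1,\beta,\beta^2,\dots$ that passes the test

$$(f(x^k-td^k)-A^\top y^k)^\top d^k\geqslant\lambda(1-\sigma)\mu_k\|d^k\|^2. \tag{6}$$

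**Step 3.** Define $\bar u^k=(\bar x^k,\bar y^k)$ by

$$\bar x^k=x^k-t_kd^k,\qquad \bar y^k=P_Y[y^k-(A\bar x^k-a)]. \tag{7}$$

Stop if $\|x^k-\bar x^k\|+\|y^k-\bar y^k\|\leqslant\epsilon$.

**Step 4.** Put

$$g^k=\begin{pmatrix}f(\bar x^k)-A^\top\bar y^k\\ y^k-\bar y^k\end{pmatrix},\qquad\alpha_k=\frac{(g^k)^\top(u^k-\bar u^k)}{\|g^k\|^2}. \tag{8}$$

**Step 5.** Put $u^{k+1}=u^k-\alpha_kg^k$, increase $k$ by one, and return to Step 1.

Because $A$ contains an identity block, $\|Ah\|\geqslant\|h\|$ for all $h$. Hence

$$\mu_k\geqslant\lambda(1-\sigma)\mu_k\geqslant\|A\|^2\geqslant1. \tag{9}$$

In particular $G_k+\mu_kI$ is invertible, so (5) can be met. If the algorithm stops with $\epsilon=0$, then $u^k=\bar u^k$. This gives $d^k=0$ and $p^k=0$, so $u^k$ satisfies (4).

The next lemma contains all that we need about the length of $d^k$. In the proofs of the lemmas we drop the index $k$.

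**LEMMA 3.1.** *The search in Step 2 is finite. With $\kappa=(1-\lambda)(1-\sigma)$ and $z^k=x^k+(\bar x^k-x^k)/\beta$,*

$$(1-\sigma)\|d^k\|\leqslant\|p^k\|, \tag{10}$$

$$\kappa\|d^k\|\leqslant\|x^k-\bar x^k\|+\|f(z^k)-f(x^k)\|. \tag{11}$$

*Proof.* By (5) and $\mu\geqslant1$,

$$p^\top d\geqslant(\mu-\sigma)\|d\|^2\geqslant(1-\sigma)\mu\|d\|^2, \tag{12}$$

which gives (10). If a number $t$ fails the test (6), subtracting the failed test from (12) gives $(f(x)-f(x-td))^\top d>\kappa\mu\|d\|^2$. Therefore

$$\|f(x-td)-f(x)\|>\kappa\|d\|>0. \tag{13}$$

As $f$ is continuous, all sufficiently small $t$ pass the test.

If the accepted step is $1$, the first term on the right of (11) equals $\|d\|$. Otherwise $z$ is the last rejected trial point, and the second term exceeds $\kappa\|d\|$ by (13). □

## 4. Global Convergence

We first show that the hyperplane through $\bar u^k$ with normal $g^k$ separates $u^k$ from the solutions.

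**LEMMA 4.1.** *For every $u^*\in\Omega^*$,*

$$(g^k)^\top(u^k-u^*)\geqslant(g^k)^\top(u^k-\bar u^k)\geqslant\tfrac12\|u^k-\bar u^k\|^2. \tag{14}$$

*Proof.* The vector $g-F(\bar u)$ has blocks $0$ and $y-(A\bar x-a)-\bar y$. Using in turn (2), the monotonicity of $F$, and (3), we get

$$g^\top(\bar u-u^*)\geqslant F(\bar u)^\top(\bar u-u^*)\geqslant F(u^*)^\top(\bar u-u^*)\geqslant0.$$

This is the first inequality.

For the second, put $h=x-\bar x=td$ and $e=y-\bar y$, where $t\leqslant1$ is the accepted step. By (6) and (9), $(f(\bar x)-A^\top y)^\top h\geqslant t\|A\|^2\|d\|^2\geqslant\|Ah\|^2$. Hence

$$g^\top(u-\bar u)\geqslant\|Ah\|^2+e^\top Ah+\|e\|^2\geqslant\tfrac12\big(\|Ah\|^2+\|e\|^2\big)\geqslant\tfrac12\|u-\bar u\|^2.\qquad\square$$

Step 4 is reached only when $u^k\neq\bar u^k$. By (14) we then have $g^k\neq0$ and $\alpha_k>0$, so the algorithm is well defined. We can now prove the main result.

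**THEOREM 4.2.** *Let $f$ be continuous and monotone, let $\Omega^*$ be nonempty, and let $\{u^k\}$ be an infinite sequence generated by Algorithm 3.1 with $\epsilon=0$. Then $\{u^k\}$ is bounded, and it converges to a solution of VI$(F,\Omega)$ if and only if*

$$\liminf_{k\to\infty}\|G_kd^k\|=0. \tag{15}$$

*In particular, it converges to a solution whenever $\{G_k\}$ has a bounded subsequence.*

*Proof.* For every $u^*\in\Omega^*$, (14) and (8) give $(g^k)^\top(u^k-u^*)\geqslant\alpha_k\|g^k\|^2$. Expanding $\|u^k-u^*-\alpha_kg^k\|^2$, we obtain

$$\|u^{k+1}-u^*\|^2\leqslant\|u^k-u^*\|^2-\|u^{k+1}-u^k\|^2. \tag{16}$$

So $\{u^k\}$ is bounded and $u^{k+1}-u^k\to0$. By continuity and (10), the sequences $p^k$, $d^k$, $\bar u^k$, $z^k$ and $g^k$ are bounded in turn. Now (14) and (8) give

$$\tfrac12\|u^k-\bar u^k\|^2\leqslant\alpha_k\|g^k\|^2=\|g^k\|\,\|u^{k+1}-u^k\|\to0.$$

Hence $z^k-x^k\to0$. Since $f$ is uniformly continuous on bounded sets, (11) yields $d^k\to0$. Thus (15) holds if $\{G_k\}$ has a bounded subsequence. Moreover, by (5),

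$$\|p^k-G_kd^k\|\leqslant(\bar\mu+\sigma)\|d^k\|\to0. \tag{17}$$

Assume (15), and take a subsequence along which $G_kd^k\to0$ and $u^k$ converges, say to $\hat u$. Along it $p^k\to0$ and $\bar u^k\to\hat u$. The definitions of $p^k$ and $\bar y^k$ therefore give (4) at $\hat u$, so $\hat u\in\Omega^*$. By (16), $\|u^k-\hat u\|$ is nonincreasing. It tends to zero along the subsequence, and so $u^k\to\hat u$.

Conversely, if $u^k$ converges to a solution, then $p^k\to0$ by (4), and (15) follows from (17). □

The theorem covers both choices used in the experiments of [6]. One is a constant matrix. The other is $G_k=\nabla f(x^k)$ for continuously differentiable $f$, and these matrices are bounded because $\{x^k\}$ is bounded.

## 5. An Example with Unbounded Matrices

We show that (15) does not follow from the other hypotheses. This section plays no part in the proof above.

Take $n=2$, $B=(1,1)$, $b=0$ and $S=S_2$, so that $Y=R^3_+$, $a=0$ and $\|A\|^2=3$. Identify $R^2$ with the complex plane, and put

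$$c=2+2i,\qquad f(x)=i(x-c).$$

Multiplication by $i$ is skew-symmetric, so $f$ is continuous and monotone. The point $(c,0)$ satisfies (4). Run the algorithm with $\epsilon=0$, any $\beta\in(0,1)$, and

$$\sigma=\lambda=\tfrac12,\quad\mu_k=\bar\mu=12,\quad G_k=kI,\quad r^k=0,\quad x^0=c+1,\quad y^0=0.$$

These choices meet all the requirements of Steps 0 and 1.

Write $w_k=x^k-c$ and $s_k=1/(k+12)$. Suppose that $y^k=0$ and $0<|w_k|\leqslant1$, as is the case for $k=0$. Then $d^k=is_kw_k\neq0$ and $f(x^k-d^k)=(s_k+i)w_k$. For $t=1$ the left-hand side of (6) is

$$s_k|w_k|^2=\|d^k\|^2/s_k\geqslant3\|d^k\|^2,$$

so $t_k=1$. Since $|\bar x^k-c|=|1-is_k|\,|w_k|<2$, both coordinates of $\bar x^k$ are positive. Hence $\bar y^k=P_Y[-A\bar x^k]=0$. It follows that

$$g^k=((s_k+i)w_k,\,0),\qquad\alpha_k=\frac{s_k}{1+s_k^2},\qquad w_{k+1}=\frac{w_k}{1+is_k},\qquad y^{k+1}=0.$$

By induction, the algorithm never stops and

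$$w_k=\prod_{j<k}(1+is_j)^{-1}.$$

Since $\sum s_j^2<\infty$, the moduli $|w_k|$ decrease to some $\rho>0$. The arguments $-\sum_{j<k}\arctan s_j$ tend to $-\infty$ in steps that tend to zero. Every point of the circle $|x-c|=\rho$ is therefore a cluster point of $\{x^k\}$, and the sequence does not converge.

## 6. Concluding Remarks

For a continuous monotone problem with a solution, the convergence of the Han–Lo algorithm rests on two estimates, the separation inequality (14) and the line search inequality (11). With these, the analysis needs no lower bound on the stepsizes, no distinction according to their limiting behaviour, and no argument by contradiction. A subsequence is extracted only once, to identify the limit.

Neither estimate depends on the size of $G_k$. That size enters only through (17), which is why the same proof yields the exact criterion (15). Theorem 4.3 of [6] is thus correct when $\{G_k\}$ has a bounded subsequence, and Section 5 shows that some restriction on these matrices is necessary.
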